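# A convexity proof of the guarantees for kernel-based multi-agent learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kowalczyk, Wachel and Rojas bounded the error of a kernel estimate assembled by a network of agents, using a Gaussian mixture of supermartingales. We prove their theorem without the mixture, by applying the arithmetic–geometric mean inequality to one observation at a time. The result is a single formula. It equals the original bound when the total kernel weight is at least one and is strictly smaller otherwise.

## 1 Introduction

Agents that observe different parts of a nonlinear phenomenon can learn it jointly by exchanging the numerators and denominators of their kernel estimates. Kowalczyk, Wachel and Rojas [8, Theorem 1] gave a finite-sample guarantee for this scheme, extending the scalar analysis in [11]. The difficulty is that sampling points may depend on earlier noise, so the kernel weights cannot be treated as constants.

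The proof in [8], like the shortest one we know, uses the method of mixtures [10, 5, 1]. It builds a supermartingale for every $\lambda\in\mathbb R^d$ and integrates this family against a Gaussian density. The outcome is a tail bound normalized by one plus the sum of the *squared* weights. This is then converted, in two cases, into a bound involving the sum of the weights. Other routes to such tail bounds use a PAC-Bayesian inequality [12] or the regret of an online regression algorithm [2].

We work directly with the quantity that the theorem bounds. Its increment turns out to be a convex combination of terms that each involve only one new noise vector, with no kernel weights in them. The contributions are as follows:

- We prove the theorem with its original constants. The family of supermartingales, the mixture integral, the second normalizer and the two-case conversion all disappear.
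- The only Gaussian computation left is a classical one-line estimate for a single noise vector, whose proof we include.
- For total weight $\kappa<1$, the noise term improves from order $\kappa^{-1}$ to order $\kappa^{-1/2}$.

Several ingredients have precedents. One-step expansions of a squared self-normalized error appear in Lai and Wei [9] and in Dani, Hayes and Kakade [4], where the linear and quadratic noise terms are summed and bounded separately. Exponential potentials are checked step by step in [3], for deterministic step sizes, and in [7], for bounded increments. An exponential moment of an unregularized ratio is bounded in [2] for scalar Rademacher noise. The single-vector estimate is a case of [6], and we treat the bias as in [8]. What we add is Lemma 1, which handles both noise terms with one convex combination.

Section 2 gives the setting and Section 3 states the one-step inequality. Section 4 proves the theorem, Section 5 discusses its scope, and Section 6 concludes. The two lemmas are proved in the Appendix.

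## 2 Problem formulation

### 2.1 Network setup

Agents $1,\dots,M$ communicate along the edges of a connected undirected graph and share a fixed set $\mathcal X$ of estimation points. Under Algorithm 1 of [8], they broadcast and relay summaries of their measurements, keeping one summary per originating agent and estimation point.

Fix an agent $k$, a time $t$ and a point $x\in\mathcal X$. The summary that $k$ holds from agent $i$ covers the first $t_i$ measurements of $i$, with $t_i=0$ if none has arrived. As in the proof in [8], the $t_i$ are treated as given. A random communication schedule that is independent of the measurements is covered by conditioning on it.

### 2.2 Phenomenon and observations

Let $m\colon\mathcal D\to\mathbb R^d$ be unknown, where $\mathcal X\subset\mathcal D\subset\mathbb R^p$. At time $n$, agent $i$ observes $\xi_{i,n}$ and
$$y_{i,n}=m(\xi_{i,n})+\eta_{i,n}.$$
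We list the $\tau=\sum_i t_i$ measurements summarized at agent $k$ as $(\xi_q,y_q)$, $q=1,\dots,\tau$, with noises $\eta_q$. Let $\mathcal F_q$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_q$ and $\eta_1,\dots,\eta_{q-1}$. All norms are Euclidean.

*Assumption 1.* The map $m$ is $L$-Lipschitz.

*Assumption 2.* The points $\xi_q$ form an arbitrary stochastic process in $\mathcal D$.

*Assumption 3.* There is $\sigma>0$ such that, for every $q$ and every $\gamma\in\mathbb R^d$,
$$\mathbb E\{\exp(\gamma^\top\eta_q)\mid\mathcal F_q\}\le\exp(\sigma^2\|\gamma\|^2/2).\tag{1}$$

In [8], Assumption 3 is stated without an agent index and is applied to this merged list. Any ordering that satisfies (1) will do. Almost surely, the conditional law of $\eta_q$ satisfies (1) for all rational $\gamma$ at once, and hence for all $\gamma$ by Fatou's lemma.

## 3 Local agents' modelling

For a kernel $K$ and a bandwidth $h>0$, put $K_h(x,\xi)=K(\|x-\xi\|/h)$. The summary of agent $i$ consists of
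$$\psi_{i,t_i}(x)=\sum_{n=1}^{t_i}K_h(x,\xi_{i,n})\,y_{i,n},\qquad \kappa_{i,t_i}(x)=\sum_{n=1}^{t_i}K_h(x,\xi_{i,n}),$$
and their ratio is its local estimate of $m(x)$.

*Assumption 4.* The kernel takes values in $[0,1]$ and vanishes outside $[-1,1]$.

The noise in such an estimate is a weighted average $u\in\mathbb R^d$ with some total weight $\kappa\ge0$. Define
$$W(u,\kappa)=(1+\kappa)^{-d/2}\exp\left(\frac{\kappa\|u\|^2}{4\sigma^2}\right).$$
This function is read off from the theorem: the desired bound on $\|u\|$ is the inequality $W\le1/\delta$, rearranged. The main technical result says that one more observation cannot increase $W$ on average.

**Lemma 1.** *Let $\eta$ be a random vector with $\mathbb E\exp(\gamma^\top\eta)\le\exp(\sigma^2\|\gamma\|^2/2)$ for all $\gamma\in\mathbb R^d$. Then, for all fixed $u\in\mathbb R^d$, $\kappa\ge0$ and $0<v\le1$,*
$$\mathbb E\,W\left(\frac{\kappa u+v\eta}{\kappa+v},\ \kappa+v\right)\le W(u,\kappa).$$

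*Proof.* See the Appendix. ∎

## 4 Distributed modelling – data aggregation

Agent $k$ adds up the summaries it holds and forms
$$\hat m_{k,t}(x)=\frac1{\mathcal K}\sum_{i=1}^M\psi_{i,t_i}(x),\qquad \mathcal K=\sum_{i=1}^M\kappa_{i,t_i}(x).$$
The estimate is defined when $\mathcal K>0$. Theorem 1 of [8] bounds its error, with probability at least $1-\delta$, by
$$\beta=Lh+\frac{2\sigma}{\mathcal K}\cdot\begin{cases}\sqrt{\log(\delta^{-1}2^{d/2})},&0<\mathcal K\le1,\\[3pt] \sqrt{\mathcal K\log\big(\delta^{-1}(1+\mathcal K)^{d/2}\big)},&\mathcal K>1.\end{cases}$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $0<\delta<1$. With probability at least $1-\delta$, if $\mathcal K>0$, then*
$$\|\hat m_{k,t}(x)-m(x)\|\le Lh+2\sigma\sqrt{\frac{\log\big(\delta^{-1}(1+\mathcal K)^{d/2}\big)}{\mathcal K}}.\tag{2}$$

*Proof.* Put $v_q=K_h(x,\xi_q)$, $\kappa_q=\sum_{j\le q}v_j$ and $u_q=\kappa_q^{-1}\sum_{j\le q}v_j\eta_j$, with $u_q=0$ when $\kappa_q=0$. Let $W_q=W(u_q,\kappa_q)$. Then $W_0=1$ and $\kappa_\tau=\mathcal K$.

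The variables $u_{q-1}$, $\kappa_{q-1}$ and $v_q$ are $\mathcal F_q$-measurable, and $W_q=W_{q-1}$ when $v_q=0$. Lemma 1, applied to the conditional law of $\eta_q$, therefore gives
$$\mathbb E\{W_q\mid\mathcal F_q\}\le W_{q-1}.$$
Hence $\mathbb EW_\tau\le1$. By Markov's inequality, $W_\tau\le1/\delta$ with probability at least $1-\delta$. For $\mathcal K>0$, this says exactly that $\|u_\tau\|$ is at most the last term of (2).

Finally,
$$\hat m_{k,t}(x)-m(x)=u_\tau+\sum_{q=1}^\tau\frac{v_q}{\mathcal K}\big(m(\xi_q)-m(x)\big).$$
The sum has norm at most $Lh$, because its weights add up to one and $v_q>0$ forces $\|\xi_q-x\|\le h$. ∎

This contains the theorem of [8]. For $\mathcal K\ge1$, the right-hand side of (2) equals $\beta$. For $\mathcal K<1$, its noise term is less than $\sqrt{\mathcal K}$ times that of $\beta$.

The right-hand side of (2) decreases in $\mathcal K$. It therefore remains valid with the agent's own weight $\kappa_{k,t_k}(x)$ in place of $\mathcal K$, whenever that weight is positive. Taking $M=1$ gives the single-agent bound at a fixed point.

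The argument also has two immediate extensions.

- Since $W_q$ is a nonnegative supermartingale, Ville's inequality gives $\mathbb P\{\sup_qW_q>1/\delta\}\le\delta$. The bound thus holds simultaneously for all initial segments of a list satisfying (1), and in particular for a random length $\tau$.
- The dimension enters only through Lemma 2 in the Appendix. We may replace $d$ by any constant $d_*\ge0$ such that $\mathbb E\{\exp(\|\eta_q\|^2/(4\sigma^2))\mid\mathcal F_q\}\le2^{d_*/2}$ for all $q$. If $\|\eta_q\|\le\sigma$, then $d_*=1$ works in every dimension, and the proof needs no Gaussian computation.

## 5 Examples

Three examples show that the conventions of Section 2 cannot simply be dropped, here or in [8]. In each, $p=d=1$, $m=0$, $L=0$, $\sigma=h=1$, the kernel is the indicator of $[-1,1]$, and the noises are standard Gaussian.

*Condition (1) must hold jointly.* On a complete graph, let every agent sample once at $x$ and afterwards only outside the kernel window. Give all agents the same i.i.d. noise sequence, so that each satisfies (1) separately. After the exchange, $\mathcal K=M$ and the error is $|\eta_{1,1}|$, whereas $\beta\to0$ as $M\to\infty$.

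*The schedule cannot depend freely on the noise.* Keep this design, but make the noises independent. Let agent $i$ broadcast only if $y_{i,1}>0$. As $M\to\infty$, the estimate tends almost surely to $\sqrt{2/\pi}$, and again $\beta\to0$.

*The estimation point cannot depend freely on the noise.* The theorem of [8] concerns points of the given set $\mathcal X$. Its auxiliary Lemma 1 also allows $x$ to depend on past noise, and that extension is false. Take one agent with independent noises and $\xi_n=3n$. Let $x=\xi_{n^*}$, where $n^*$ maximizes $|\eta_n|$ over $n<t$. The total weight is one, so the bound does not depend on $t$. The error $\max_{n<t}|\eta_n|$, however, tends to infinity almost surely.

## 6 Conclusions

The guarantee of [8] follows from an expanded square, convexity, an estimate for one noise vector and Markov's inequality. The proof passes through no general self-normalized inequality. The mixture method does give a sharper intermediate estimate for large total weight [8, Lemma 2], but the theorem of [8] does not retain that gain. Working with the final bound directly removes the detour and shows that its separate small-weight case is unnecessary.

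## Appendix

*Proof (of Lemma 1).* Dividing $u$ and $\eta$ by $\sigma$, we may take $\sigma=1$. Put $a=v^2/(\kappa+v)$, so that $0<a\le v\le1$. Expanding the square gives
$$\frac{\|\kappa u+v\eta\|^2}{\kappa+v}-\kappa\|u\|^2=a\|\eta\|^2+(v-a)\big(2u^\top\eta-\|u\|^2\big).\tag{3}$$
Since $2^a\le1+a$ on $[0,1]$ and $v/(\kappa+v)\le1/(\kappa+1)$, we also have
$$2^a\le1+a\le\frac{1+\kappa+v}{1+\kappa}.\tag{4}$$
Let
$$A=2^{-d/2}\exp\big(\|\eta\|^2/4\big),\qquad B=\exp\big(u^\top\eta/2-\|u\|^2/4\big).$$
By (3), (4) and the weighted arithmetic–geometric mean inequality,
$$\frac{W\big(\frac{\kappa u+v\eta}{\kappa+v},\,\kappa+v\big)}{W(u,\kappa)}\le A^aB^{v-a}\le aA+(v-a)B+(1-v).$$
Lemma 2 gives $\mathbb EA\le1$, and the hypothesis with $\gamma=u/2$ gives $\mathbb EB\le1$. The right-hand side therefore has mean at most one. ∎

**Lemma 2** (classical; *cf.* [6])**.** *If $\mathbb E\exp(\gamma^\top\eta)\le\exp(\|\gamma\|^2/2)$ for all $\gamma\in\mathbb R^d$, then $\mathbb E\exp(\|\eta\|^2/4)\le2^{d/2}$.*

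*Proof.* Let $Z\sim\mathcal N(0,I_d)$ be independent of $\eta$. Taking the two expectations in either order,
$$\mathbb E\exp(\|\eta\|^2/4)=\mathbb E\exp(Z^\top\eta/\sqrt2)\le\mathbb E\exp(\|Z\|^2/4)=2^{d/2}.\qquad∎$$

## References

[1] Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári. Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv:1102.2670, 2011.

[2] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. In *Conference on Learning Theory*, PMLR 336:1312–1340, 2026.

[3] Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. arXiv:2303.15740, 2023.

[4] V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *Conference on Learning Theory*, 2008.

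[5] V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32:1902–1933, 2004.

[6] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. arXiv:1110.2842, 2011.

[7] D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

[8] K. Kowalczyk, P. Wachel and C. R. Rojas. Kernel-based learning with guarantees for multi-agent applications. arXiv:2404.09708, 2024.

[9] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166, 1982.

[10] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429, 1970.

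[11] P. Wachel, K. Kowalczyk and C. R. Rojas. Decentralized diffusion-based learning under non-parametric limited prior knowledge. *European Journal of Control*, 75:100912, 2024.

[12] I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.
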